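\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathsf T}
\newcommand{\Ps}{\mathcal P}
\newcommand{\Ds}{\mathcal D}
\newcommand{\Ws}{\mathcal W}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\arcosh}{\operatorname{arcosh}}

\title{\LARGE\bf Exact Limits of Linear Time-Varying Feedback for Compact\\
Families of Continuous-Time Plants With Unknown Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An input delay limits how often a signal can pass through the plant in a given time. We show that this count leads to an exact theory of robust stabilization by linear time-varying output feedback. The plants form an arbitrary compact family of continuous-time multivariable systems, each with one constant input delay. For a known delay $\tau$, uniform exponential stabilization is possible if and only if a polynomial approximation problem, convex at each degree and horizon, is feasible. Equivalently, an extremal function of the family satisfies $G(p)>\tau\re p$ on the closed right half-plane. For an unknown delay, one linear controller stabilizes the whole family if and only if each fixed-delay subfamily has a linear stabilizer of its own. A periodic sampled-data law suffices if the sampling period may be chosen small. Hence the equation-error margin of a full-rank data record is exactly the smallest of its known-delay margins. We characterize this margin by a hierarchy of linear matrix inequalities and evaluate it explicitly for all-pole models of any order.
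\end{abstract}

\section{Introduction}
A noisy record rarely singles out one delayed plant. It leaves a set of delays and, for each delay, a set of coefficients. Dinh, Nguyen, Peregudin, and Dogadin~\cite{Dinh2026} study this situation in discrete time, within the informativity framework~\cite{vanWaarde2020}. They give an exact common-quadratic test for a known delay and a sufficient test for one gain to cover several delays. Two questions remain. How much uncertainty can linear feedback tolerate when no Lyapunov structure is imposed? How much of that tolerance is lost when the delay is not identified? We answer both for continuous-time plants and time-varying linear feedback. None of it is lost.

Time-invariant feedback has a finite delay margin for an exponentially unstable plant~\cite{Middleton2007}, and time variation is known to help. Periodic controllers stabilize finite families~\cite{KPT1985}. Without delay, Miller~\cite{Miller2006} handles compact sets of minimal plants by evaluating polynomials in the Markov parameters through repeated probing. For a known plant, Miller and Davison~\cite{Miller2005} tolerate any bounded interval of delays. Nilpotent plants with small perturbations and large unknown delays are treated in~\cite{Zhang2026}.

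When large gain uncertainty and large delay uncertainty occur together, Gaudette and Miller~\cite{Gaudette2014} use a nonlinear controller. In discrete time, Shakouri et al.~\cite{Shakouri2026} show that nonlinear dynamic state feedback stabilizes every compact set of stabilizable systems, whereas linear time-invariant feedback does not. These results do not say which delayed families admit a linear stabilizer.

There are three contributions.
\begin{enumerate}
\item For a known delay and any compact set of triples $(A,B,C)$, every linear stabilizer yields a polynomial certificate. Such a certificate exists exactly when $G(p)>\tau\re p$ for $\re p\ge0$, where $G$ does not depend on the delay (Theorem~\ref{thm:known}).
\item Separate certificates for the individual delays of a compact family yield one periodic controller for all of them, even for a continuum of delays (Theorem~\ref{thm:main}). This is the main result. It also gives the exact delay margin and optimal decay exponent (Corollary~\ref{cor:margin}).
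\item For scalar plants with uncertain poles, we give necessary conditions and sufficient conditions in terms of the numerator uncertainty (Theorem~\ref{thm:siso}). They coincide when that uncertainty is a gain interval. For a full-rank record we obtain the exact equation-error margin (Corollary~\ref{cor:data}).
\end{enumerate}
The sampling period is a design variable here, unlike in~\cite{Dinh2026}. We do not settle the problem for time-invariant controllers or a prescribed sampling period. For those classes our criterion is only necessary.

Several ideas are borrowed. Polynomial probing comes from~\cite{Miller2006}, and silent intervals from act-and-wait control~\cite{Insperger2006}. The function $G$ is a matrix analogue of Siciak's extremal function~\cite{Siciak1981}; graded Gelfand theory is applied to such functions in~\cite{Harvey2006}. Canceling an unknown phase by frequencies that sum to zero is the closure-phase principle~\cite{Jennison1958}.

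Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, and $\|\cdot\|_\Sigma$ its maximum over a set $\Sigma$. The $e_i$ are coordinate vectors. A quantity is $O(\omega^{-\infty})$ if it is $O(\omega^{-k})$ for every $k$, uniformly over the plants.

\section{Plants, data, and controllers}
The plant is
\begin{equation}\label{eq:plant}
 \dot x(t)=Ax(t)+Bu(t-\tau),\quad y(t)=Cx(t),
\end{equation}
with $x\in\R^n$ and real matrices of fixed dimensions. The quadruple $(A,B,C,\tau)$ lies in a known compact set $\Ps$, with $0\le\tau\le\bar\tau$. Let $\Ds$ be the set of delays that occur, and let $\Sigma_\tau$ be the set of triples occurring with delay $\tau$. We assume neither convexity nor minimality.

\subsection{What stabilization means}
A \emph{linear controller} is a linear map $\mathcal K$ from continuous outputs on $[0,\infty)$ to measurable inputs such that, for every $T$ and some $c_T$,
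\begin{equation}\label{eq:causal}
 |(\mathcal Ky)(t)|\le c_T\max_{0\le s\le t}|y(s)|,\quad 0\le t\le T.
\end{equation}
It may be time varying and have unlimited memory. It \emph{stabilizes} $\Ps$ if there are $c,\lambda>0$ such that $|x(t)|\le ce^{-\lambda t}|x(0)|$ for every plant in $\Ps$, when $u=0$ for $t<0$.

A special case is \emph{periodic history feedback},
\begin{equation}\label{eq:history}
 u(t)=\sum_{i=1}^{N}K_i(k)\,y\big((k-i)T_s\big),\quad k=\lfloor t/T_s\rfloor,
\end{equation}
with sampling period $T_s$ and gains that are $N$-periodic in $k$. Samples at negative times count as zero.

\subsection{The family retained by a record}\label{sec:data}
For a scalar plant $e^{-s\tau}N_\beta(s)/D_\alpha(s)$, write
\[
 D_\alpha(s)=s^n+\sum_{i=1}^n\alpha_is^{n-i},\quad
 N_\beta(s)=\sum_{i=1}^n\beta_is^{n-i}.
\]
We identify $\theta=\col(\alpha,\beta)$ with its observer form: $A$ has first column $-\alpha$ and ones on the superdiagonal, $B=\beta$, and $C=e_1^\T$. Integrating the input--output equation against finitely many test functions~\cite{Shinbrot1954} gives a regression $Y=\theta^\T\Phi_\tau+E$. The row $Y$ and the matrix $\Phi_\tau$ are computed from the record, and $\Phi_\tau$ is continuous in $\tau$. As in~\cite{Dinh2026}, a bound $|E|^2\le\gamma$ retains
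\begin{equation}\label{eq:set}
 \Sigma_\tau(\gamma)=\{\theta:|Y-\theta^\T\Phi_\tau|^2\le\gamma\}.
\end{equation}
Let $\Ps(\gamma)$ collect these plants for $\tau$ in a known compact set $\Ds_0\subset[0,\infty)$. It is compact if every $\Phi_\tau$ has full row rank. An \emph{all-pole model} has $N_\beta\equiv b$; then $\theta=\col(\alpha,b)$ and $\Phi_\tau$ has $n+1$ rows.

\subsection{Counting passages through the plant}
A \emph{word of depth} $j\ge0$ is a matrix function
\[
 (A,B,C)\mapsto A^{r_0}BL_1CA^{r_1}\cdots BL_jCA^{r_j},
\]
with constant real matrices $L_i$ and integers $r_i\ge0$. Let $\Ws_m$ be the complex span of the words of depths $1,\ldots,m$. Expanding the $L_i$ in matrix units shows that the words of depth $j\ge1$ span the same space as the functions
\begin{equation}\label{eq:monomial}
 \mu\,A^{r}Be_be_a^\T CA^{r'},
\end{equation}
where $\mu$ is a monomial of degree $j-1$ in the entries of the Markov parameters $CA^kB$.

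A \emph{certificate} for a compact set $\Sigma$ at delay $\tau$ consists of an integer $m\ge1$, a time $T$, and a real $W\in\Ws_m$ with
\begin{equation}\label{eq:cert}
 T>m\tau,\qquad \|e^{TA}-W\|_\Sigma<1.
\end{equation}
For fixed $m$ and $T$, this condition is convex in $W$.

\section{Known delay: an exact criterion}
For a nonempty compact set $\Sigma$ and $p\in\C$, define
\begin{equation}\label{eq:G}
 G_\Sigma(p)=\sup\Big\{\frac{\log|f(p)|}{m}:\|f(A)+W\|_\Sigma\le1\Big\},
\end{equation}
over all $m\ge1$, $W\in\Ws_m$, and complex polynomials $f$. Taking $f=1$ and $W=0$ gives $G_\Sigma(p)\in[0,\infty]$. If $p$ is an uncontrollable or unobservable mode of some member, then $G_\Sigma(p)=0$. In general, $G_\Sigma(p)$ measures how far the family is from hiding a mode at $p$.

\begin{theorem}\label{thm:known}
Let $\Sigma$ be nonempty and compact, and let $\tau\ge0$. If a linear controller stabilizes $\Sigma\times\{\tau\}$, then a certificate~\eqref{eq:cert} exists. A certificate exists if and only if
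\begin{equation}\label{eq:criterion}
 G_\Sigma(p)>\tau\re p\quad\text{whenever }\re p\ge0.
\end{equation}
In that case $W$ can be chosen as a combination of words of depth at least four.
\end{theorem}
\begin{proof}
Given a stabilizer, choose $T>\tau$ with $ce^{-\lambda T}<1$, and put
\[
 (\mathcal Vz)(t)=\int_0^{\max(t-\tau,0)}e^{(t-\tau-s)A}B(\mathcal KCz)(s)\,ds.
\]
Successive substitution gives $x(t)=\sum_{j\ge0}X_j(t)x(0)$, where $X_0(t)=e^{tA}$ and $X_{j+1}=\mathcal VX_j$ columnwise. By~\eqref{eq:causal}, $\|X_j(t)\|\le c_1(c_2t)^j/j!$ on $[0,T]\times\Sigma$. By causality, $X_j(t)=0$ if $j\ge1$ and $t\le j\tau$.

Each $X_j$ is a uniform limit of finite sums of terms $\phi(t)Z$, with $\phi$ a continuous real function and $Z$ a word of depth $j$. This is clear for $j=0$. For the induction step, linearity gives $\mathcal K(\phi CZ)=L(\cdot)CZ$. Here $L$ has columns $\mathcal K(\phi e_a)$ and does not depend on the plant. Expanding the exponential in $\mathcal V$ then produces words of depth $j+1$. Truncating $\sum_jX_j(T)$, whose norm is uniformly below one, gives~\eqref{eq:cert}.

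Next, suppose $\|e^{TA}-W\|_\Sigma<\rho<1$ with $T>m\tau$. Use Taylor polynomials of $e^{Ts}/\rho$ in~\eqref{eq:G}. This gives $mG_\Sigma(p)\ge T\re p-\log\rho$, which implies~\eqref{eq:criterion}.

Conversely, assume~\eqref{eq:criterion}. Let $\zeta$ range over the unit circle $\mathbb T$. In $C(\Sigma\times\mathbb T;\C^{n\times n})$, let $\mathfrak A$ be the closed span of the functions $\zeta^kZ$, where $Z$ is a word of depth at most $k$. This is a unital Banach algebra. Restricting to words of depth at least $q$ gives a closed two-sided ideal $\mathfrak J_q$, and $\mathfrak J_1^4\subset\mathfrak J_4$. We claim that
\begin{equation}\label{eq:dist}
 \operatorname{dist}(\zeta^me^{mtA},\mathfrak J_4)<1
\end{equation}
for some $t>\tau$ and $m\ge1$. If $\mathfrak J_1=\mathfrak A$, then $\mathfrak J_4=\mathfrak A$ and the claim is trivial.

Otherwise, $\mathfrak A/\mathfrak J_1$ is a commutative algebra generated by $A$ and $\zeta$. Its characters send $(A,\zeta)$ to a compact set of pairs $(p,z)$ with $|z|\le1$. For $f,W,m$ as in~\eqref{eq:G}, the element $\zeta^m(f(A)+W)$ of $\mathfrak A$ has norm at most one. Hence $|z|^m|f(p)|\le1$, and therefore $|z|\le e^{-G_\Sigma(p)}$.

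It follows that $|ze^{\tau p}|<1$ for the pairs with $\re p\ge0$. By compactness, this persists with some $t>\tau$ in place of $\tau$. For $\re p<0$, the inequality $|ze^{tp}|<1$ is automatic. Thus $\zeta e^{tA}$ has spectral radius below one modulo $\mathfrak J_1$.

Invertibility modulo $\mathfrak J_1$ implies invertibility modulo $\mathfrak J_4$, because $I-J$ has inverse $I+J+J^2+J^3$ there when $J\in\mathfrak J_1$. The spectral radius formula in $\mathfrak A/\mathfrak J_4$ now proves~\eqref{eq:dist}. Choose a finite sum $J\in\mathfrak J_4$ with $\|\zeta^me^{mtA}-J\|<1$. Taking the $m$th Fourier coefficient in $\zeta$, and then the real part, gives~\eqref{eq:cert} with $T=mt$ and the stated depths.
\end{proof}

It remains to turn a certificate into a controller. The next section does so without access to the delay, so it covers the known delay as a special case.

\section{Unknown delay: probe, then patch}
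Three obstacles arise. The monomials in~\eqref{eq:monomial} must be evaluated in parallel, since time is available only for their depth. The probes must leave almost no trace in the state. Finally, designs for neighboring delays must be joined. Separate carrier frequencies remove the first two obstacles, and staggered transitions remove the third.

\subsection{What a chain of echoes measures}
Fix a real \emph{window} $\chi\in C_c^\infty(\R)$ and a \emph{channel} $(a,b)$. Put $h(t)=e_a^\T Ce^{tA}Be_b$ and $h_r=h^{(r)}(0)$, and define
\begin{equation}\label{eq:kappa}
 \kappa(\omega)=\int_\tau^\infty\chi(t)e^{-\mathrm i\omega t}h(t-\tau)\,dt.
\end{equation}
Integration by parts gives an asymptotic expansion as $|\omega|\to\infty$, uniform on $\Ps$:
\begin{equation}\label{eq:expansion}
\begin{split}
 \kappa(\omega)&\sim e^{-\mathrm i\omega\tau}\sum_{r\ge0}\frac{z_r}{(\mathrm i\omega)^{r+1}},\\
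 z_r&=\sum_{d=0}^r\binom rd\chi^{(d)}(\tau)h_{r-d}.
\end{split}
\end{equation}
For $\nu\ge3$, set
\[
 (\xi_1,\ldots,\xi_\nu)=\big(1,2,\ldots,\nu-1,-\nu(\nu-1)/2\big).
\]
These numbers sum to zero and have distinct absolute values. Take $\nu$ windows and channels, marking their quantities by an index $l$. The phases in~\eqref{eq:expansion} cancel in the product:
\begin{equation}\label{eq:echo}
\begin{split}
 \prod_{l=1}^\nu\kappa_l(\xi_l\omega)&\sim\sum_{w\ge0}\frac{F_w}{(\mathrm i\omega)^{\nu+w}},\\
 F_w&=\sum_{r_1+\cdots+r_\nu=w}\ \prod_{l=1}^\nu\xi_l^{-r_l-1}z_{l,r_l}.
\end{split}
\end{equation}
We call $F_w$ an \emph{echo coefficient} of order $\nu$ and weight $w$. It is a real continuous function on $\Ps$. It is linear in each window and depends on that window only through its derivatives of order at most $w$ at the true delay.

\begin{lemma}\label{lem:span}
Let $0\le\tau_0<\ell$, and let $\mu$ be a monomial of degree $\nu\ge3$ in the entries of the Markov parameters. Some real combination of echo coefficients of order $\nu$, with windows supported in $(-\infty,\ell)$, equals $\mu$ on every plant with delay $\tau_0$.
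\end{lemma}
\begin{proof}
Choose channels so that $\mu=\prod_lh_{l,k_l}$. For integers $d_l\ge0$, take windows equal to $(t-\tau_0)^{d_l}/d_l!$ near $\tau_0$, and put $w=\sum_l(k_l+d_l)$. At delay $\tau_0$,
\[
 F_w\prod_l\xi_l^{d_l+1}
 =\sum_{j}\prod_l\binom{j_l+d_l}{d_l}\xi_l^{-j_l}h_{l,j_l},
\]
where $j$ ranges over the nonnegative multi-indices with $\sum j_l=\sum k_l$. As $d$ varies, the products $\prod_l\binom{j_l+d_l}{d_l}$ span all polynomials in $j$. Choose the combination that equals $\prod_l\xi_l^{k_l}$ at $j=k$ and vanishes on the rest of this finite set.
\end{proof}

Call a matrix function $R$ on $\Ps$ \emph{$T$-admissible} if it is a finite sum of terms
\begin{equation}\label{eq:term}
 F\,e^{-\tau A}f(A)Be_be_a^\T Cg(A).
\end{equation}
Here $f,g$ are real entire functions and $F$ is an echo coefficient. Its order $\nu$ and windows must satisfy the time constraint
\begin{equation}\label{eq:budget}
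 \operatorname{supp}\chi_l\subset(-\infty,\ell),\qquad \nu\ell+\bar\tau<T
\end{equation}
for some $\ell>0$. Both $\nu$ and $\ell$ may vary between terms.

\begin{lemma}\label{lem:realize}
Let $R$ be $T$-admissible and $\varepsilon>0$. There is a real smooth kernel $K$, compactly supported in $\{0<s<t<T-\bar\tau\}$, such that $u(t)=\int_0^tK(t,s)y(s)\,ds$ gives
\[
 |x(T)-(e^{TA}+R)x(0)|\le\varepsilon|x(0)|
\]
for every plant in $\Ps$ with zero input on $[-\bar\tau,0]$.
\end{lemma}
\begin{proof}
Choose $\delta>0$ with $\delta<\ell$ and $\nu(\ell+\delta)+2\delta+\bar\tau<T$ for every term. Since $\tau\ge0$, we may cut the windows off so that they are supported in $(-\delta,\ell)$, without changing $R$.

We make two arbitrarily small uniform changes to $R$. First, we arrange that
\[
 g(A)=\int\phi_0(s)e^{sA}ds,\quad f(A)=\int\phi_1(s)e^{(T-s)A}ds,
\]
with real smooth $\phi_0,\phi_1$ compactly supported in $(0,\delta)$ and $(T-\bar\tau-\delta,T-\bar\tau)$, respectively. This is possible because derivatives of mollifiers approximate any polynomial in $A$ times a fixed exponential of $A$. Second, we compute $\kappa_l$ and $F$ with the windows $\chi_l*\psi$, where $\psi$ is a narrow even mollifier supported in $(-\delta,\delta)$.

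Consider a term whose echo coefficient has order $\nu$ and weight $w$. Choose distinct $\lambda_0,\ldots,\lambda_w>0$. Solve the Vandermonde system requiring $\sum_jc_j\lambda_j^{-\nu-r}$ to be zero for $0\le r<w$ and one for $r=w$. By~\eqref{eq:echo},
\begin{equation}\label{eq:extract}
 (\mathrm i\omega)^{\nu+w}\sum_jc_j\prod_l\kappa_l(\xi_l\lambda_j\omega)=F+O(1/\omega).
\end{equation}
Make these choices so that the numbers $|\xi_l|\lambda_j$ are distinct over all $l$, all $j$, and all terms.

For each term and each $j$, the controller runs the following chain. It first stores $v_{j,0}=\int\phi_0(t)e_a^\T y(t)\,dt$. For $l=1,\ldots,\nu$, put $t_l=2\delta+(l-1)(\ell+\delta)$ and $\omega_l=\xi_l\lambda_j\omega$, and let $(a_l,b_l)$ be the $l$th channel. Stage $l$ sends the burst
\[
 2\re\big[v_{j,l-1}\psi(t-t_l)e^{\mathrm i\omega_l(t-t_l)}\big]e_{b_l}
\]
and stores the reading
\[
 v_{j,l}=\int\chi_l(t-t_l)e^{-\mathrm i\omega_l(t-t_l)}e_{a_l}^\T y(t)\,dt.
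\]
This stage occupies $(t_l-\delta,t_l+\ell)$. Thus each chain is causal and ends before $T-\bar\tau-\delta$. Finally, each term sends the pulse
\[
 \phi_1(t)e_b\re\Big[(\mathrm i\omega)^{\nu+w}\sum_jc_jv_{j,\nu}\Big].
\]
The input is the sum of all bursts and pulses. This defines a kernel of the stated kind.

The initial readings precede all inputs, so $v_{j,0}=e_a^\T Cg(A)x(0)$. All readings precede the final pulses. Split each burst into its two complex-conjugate parts. The part with carrier $\omega_l$ contributes exactly $\kappa_l(\omega_l)v_{j,l-1}$ to $v_{j,l}$, by Fubini's theorem and~\eqref{eq:kappa}.

Any other part, with carrier $\omega'$ and center $t'$, reaches this reading with gain at most a constant times
\[
 \sup_{0\le\sigma\le T}\Big|\int\chi_l(t-t_l)\psi(t-\sigma-t')e^{-\mathrm i(\omega_l-\omega')t}dt\Big|.
\]
The difference $\omega_l-\omega'$ is a fixed nonzero multiple of $\omega$, so integration by parts makes this $O(\omega^{-\infty})$. For the same reason, the free response contributes $O(\omega^{-\infty})|x(0)|$. The $\kappa_l$ are bounded. Induction over the finitely many readings, in order of completion, therefore gives
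\[
 v_{j,\nu}=v_{j,0}\prod_l\kappa_l(\xi_l\lambda_j\omega)+O(\omega^{-\infty})|x(0)|.
\]

All inputs end before $T-\bar\tau$, so
\[
 x(T)=e^{TA}x(0)+e^{-\tau A}\int_0^Te^{(T-s)A}Bu(s)\,ds.
\]
The bursts contribute $O(\omega^{-\infty})|x(0)|$ to this expression. By~\eqref{eq:extract}, the pulses contribute $Rx(0)+O(1/\omega)|x(0)|$. Take $\omega$ large.
\end{proof}

\subsection{One controller for all delays}
\begin{theorem}\label{thm:main}
For any compact family $\Ps$ of plants~\eqref{eq:plant}, the following are equivalent.
\begin{enumerate}
\item[(a)] One periodic history feedback~\eqref{eq:history}, with a suitable sampling period, stabilizes $\Ps$.
\item[(b)] One linear controller stabilizes $\Ps$.
\item[(c)] For each $\tau\in\Ds$, a linear controller that may depend on $\tau$ stabilizes $\Sigma_\tau\times\{\tau\}$.
\item[(d)] For each $\tau\in\Ds$, the set $\Sigma_\tau$ has a certificate at delay $\tau$.
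\item[(e)] $G_{\Sigma_\tau}(p)>\tau\re p$ for all $\tau\in\Ds$ and $\re p\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (a) implies (b), and (b) implies (c). By Theorem~\ref{thm:known}, (c) implies (d), and (d) is equivalent to (e). We derive (a) from (d).

\emph{A common horizon.} For $\tau_1\in\Ds$, take a certificate $(m,T_1,W_1)$ whose words have depth at least four. Since $\Ps$ is compact, there is $\rho<1$ such that
\[
 \|e^{T_1A}-W_1\|_{\Sigma_\tau}\le\rho,\qquad m\tau\le\rho T_1
\]
for all $\tau\in\Ds$ near $\tau_1$. For $T=kT_1+s$ with $0\le s<T_1$, expand
\[
 e^{sA}(e^{T_1A}-W_1)^k=e^{TA}-W'.
\]
Here $W'$ is a uniform limit of real combinations of words with depths between $4$ and $km$. On the neighborhood of $\tau_1$, the left side is $O(\rho^k)$ and $km\tau\le\rho T$. Finitely many such neighborhoods cover $\Ds$.

We can therefore fix one large $T>\bar\tau$ with the following property. For each $\tau_0\in\Ds$ there is a real combination $W$ of words, with depths $j\ge4$ satisfying $j\tau_0+\bar\tau<T$, such that $\|e^{TA}-W\|_{\Sigma_{\tau_0}}<1/2$.

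\emph{Local designs.} Expand this $W$ as in~\eqref{eq:monomial}. Each monomial has degree $\nu=j-1\ge3$, and some $\ell>\tau_0$ satisfies $\nu\ell+\bar\tau<T$. Apply Lemma~\ref{lem:span} to each monomial. In~\eqref{eq:term}, take $f(s)$ proportional to $e^{\tau_0s}s^r$ and $g(s)=s^{r'}$. This gives a $T$-admissible $R$ that equals $-W$ at delay $\tau_0$.

By continuity and compactness, $\|e^{TA}+R\|<1/2$ for all plants in $\Ps$ whose delay is near $\tau_0$. Near a point outside the closed set $\Ds$, the same holds vacuously with $R=0$. The Lebesgue number lemma now gives $\eta>0$ and $T$-admissible $R_0,\ldots,R_J$, with $J=\lceil\bar\tau/\eta\rceil$, such that on $\Ps$
\begin{equation}\label{eq:local}
 \|e^{TA}+R_j\|\le\tfrac12\quad\text{if }|\tau-j\eta|\le\eta.
\end{equation}

\emph{Staggered transitions.} We use $M$ consecutive blocks of length $T$. Each block passes from $R_j$ to $R_{j+1}$ on a different interval of delays. Let $H$ be smooth, zero on $(-\infty,1/3]$, and one on $[2/3,\infty)$. For $0\le i<M$ and $j\in\mathbb Z$, set
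\[
 H_{i,j}(t)=H\big(M(t/\eta-j)-i\big).
\]
This function is constant near every point outside
\[
 I_{i,j}=\big(\eta(j+i/M),\ \eta(j+(i+1)/M)\big).
\]
These open intervals are pairwise disjoint.

Multiply the first window of every echo coefficient in $R_j$ by the gate $H_{i,j-1}-H_{i,j}$, and call the result $R_{i,j}$. It is still $T$-admissible. Put
\[
 \Pi_i=e^{TA}+\sum_{j=0}^JR_{i,j}.
\]
Let $w$ be the largest weight occurring in $R_0,\ldots,R_J$. At most $w$ derivatives of a gate enter an echo coefficient. Hence $\|\Pi_i\|_\Ps\le cM^w$, with $c\ge1$ independent of $M$ and $i$.

Fix a plant in $\Ps$. For all but at most one $i$, its delay lies in none of the intervals $I_{i,j}$. For such an $i$, it lies between $I_{i,j-1}$ and $I_{i,j}$ for exactly one $j$. This $j$ satisfies $0\le j\le J$ and $|\tau-j\eta|\le\eta$. Near $\tau$, its gate equals one and all other gates of block $i$ vanish. Thus $\Pi_i=e^{TA}+R_j$ at this plant, and~\eqref{eq:local} applies. Consequently,
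\[
 \|\Pi_{M-1}\cdots\Pi_0\|_\Ps\le cM^w2^{1-M}.
\]
Fix $M$ so that the right side is below $1/2$.

\emph{Implementation.} Realize the $M$ blocks successively by Lemma~\ref{lem:realize}. Each block ends with a silent interval of length $\bar\tau$, so the transition matrices multiply. For small $\varepsilon$, their product has norm below $3/4$ on $\Ps$. The combined law has a smooth kernel $K$, compactly supported in $\{0<s<t<MT-\bar\tau\}$.

Put $T_s=MT/N$. For $0\le k<N$, hold the input
\[
 T_s\sum_{0\le i<k}K(kT_s,iT_s)y(iT_s)
\]
on $[kT_s,(k+1)T_s)$. Gronwall's inequality bounds $x$, $u$, and $\dot y$ on $[0,MT]$ by a constant times $|x(0)|$, uniformly in $N$ and the plant. The held input therefore differs by $O(T_s)|x(0)|$ from the integral law applied to the same output. By Gronwall's inequality again, the transition matrix changes by $O(T_s)$.

For large $N$, its norm is at most $7/8$, and the input still vanishes on $[MT-\bar\tau,MT]$. Periodic repetition proves~(a).
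\end{proof}

The constructed controller discards its memory after each period and leaves no command in transit. Nonzero initial input histories therefore affect only the first period. Likewise, bounded process and sensor disturbances enter a uniformly contracting recursion and produce bounded states. The disturbance gain is finite, but it can be very large.

\begin{corollary}\label{cor:margin}
Let $\Sigma$ be a nonempty compact set of minimal triples. Then
\begin{equation}\label{eq:taustar}
 \tau_*(\Sigma)=\inf_{\re p>0}\frac{G_\Sigma(p)}{\re p}
\end{equation}
lies in $(0,\infty]$. One linear controller stabilizes $\Sigma\times[0,\bar\tau]$ if and only if $\bar\tau<\tau_*(\Sigma)$. The same threshold applies if the delay is known to equal $\bar\tau$.

For any nonempty compact $\Ps$ with $0\notin\Ds$, the infimum of the exponents $\sigma$ for which a linear controller achieves $|x(t)|\le ce^{\sigma t}|x(0)|$ on $\Ps$ is
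\begin{equation}\label{eq:rate}
 \sup_{\tau\in\Ds}\ \sup_{p\in\C}\big(\re p-G_{\Sigma_\tau}(p)/\tau\big).
\end{equation}
\end{corollary}
\begin{proof}
Let $P$ consist of $n$ rows of the observability matrix and $Q$ of $n$ columns of the controllability matrix. By~\eqref{eq:monomial},
\begin{equation}\label{eq:adj}
 \det(PQ)I=Q\operatorname{adj}(PQ)P\in\Ws_n.
\end{equation}
The sum $d$ of the squares of these determinants is positive on $\Sigma$, and $dI\in\Ws_{2n}$. For small $\varepsilon>0$, and then small $T>0$, we have $\|e^{TA}-\varepsilon dI\|_\Sigma<1$. Thus all small delays have certificates. In particular, $G_\Sigma>0$ on the closed right half-plane.

By~\eqref{eq:cert}, the delays with certificates form an interval $[0,\tau_c)$. Condition~\eqref{eq:criterion} holds below $\tau_*$ and fails above it, so $\tau_c=\tau_*$. Now apply Theorem~\ref{thm:main}.

For~\eqref{eq:rate}, multiply $x,u,y$ by $e^{-\sigma t}$. This preserves the controller class and replaces $(A,B)$ by $(A-\sigma I,e^{-\sigma\tau}B)$. At each delay it preserves $\Ws_m$ and replaces $G(p)$ by $G(p+\sigma)$. Since $G\ge0$, condition (e) becomes $\sigma>\re p-G_{\Sigma_\tau}(p)/\tau$ for all $\tau$ and $p$.
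\end{proof}

\section{Scalar plants: explicit margins}
By Theorem~\ref{thm:main}, it is enough to examine one delay at a time.

\subsection{Which coefficient errors matter}
Let $\Sigma$ be a compact set of pairs $(\alpha,\beta)$ in observer form. For each $\alpha$ that occurs, let $\Sigma^\alpha$ be its fiber of numerators. Let $\bar a(\alpha)$ be the largest real part of a root of $D_\alpha$. The Siciak function of the fiber is
\[
 V_\alpha(z)=\sup m^{-1}\log|q(z)|,\qquad z\in\C^n,
\]
over $m\ge1$ and polynomials $q$ of degree at most $m$ with $|q|\le1$ on $\Sigma^\alpha$. For a root $s$ of $D_\alpha$, define
\[
 g_\alpha(s)=\inf\{V_\alpha(z):z\in\C^n,\ N_z(s)=0\}.
\]

\begin{theorem}\label{thm:siso}
If $\Sigma$ has a certificate at delay $\tau$, then $g_\alpha(p)>\tau\re p$ for every $\alpha$ and every root $p$ of $D_\alpha$ with $\re p\ge0$. Conversely, a certificate exists if $g_\alpha(s)>\tau\bar a(\alpha)$ for every $\alpha$ with $\bar a(\alpha)\ge0$ and every root $s$ of $D_\alpha$.
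\end{theorem}
\begin{proof}
Fix $\alpha$ and a root $p$. The vector $v=\col(p^{n-1},\ldots,1)$ satisfies $v^\T A=pv^\T$ and $v^\T B=N_\beta(p)$. Given a certificate, put
\[
 q(\beta)=v^\T(e^{TA}-W)\bar v/|v|^2.
\]
This polynomial has degree at most $m$ and is bounded by some $\rho\in(0,1)$ on $\Sigma^\alpha$. It equals $e^{Tp}$ when $N_\beta(p)=0$. Hence $mg_\alpha(p)\ge T\re p-\log\rho$, which proves necessity.

For sufficiency, let $h_k=CA^kB$ and $\Delta=\det[h_{i+j}]_{i,j=0}^{n-1}$. We claim that, for any polynomial $q(\alpha,\beta)$ of degree at most $k$ in $\beta$,
\begin{equation}\label{eq:membership}
 \Delta^2q\,I\in\Ws_{k+2n}.
\end{equation}
If $D_\alpha$ has distinct roots $s_i$ and the plant has residues $r_i$, then $h_k=\sum_ir_is_i^k$ and
\[
 \Delta=\prod_ir_i\prod_{i<j}(s_i-s_j)^2=\pm\prod_iN_\beta(s_i).
\]
For any polynomial $\Psi$, the sum $\sum r_{i_1}\cdots r_{i_n}\Psi(s_{i_1},\ldots,s_{i_n})$ over all index tuples is a form of degree $n$ in the $h_k$. Regard a polynomial $\phi(\alpha)$ as a symmetric polynomial in the roots. With $\Psi=\phi\prod_{i<j}(s_i-s_j)^2/n!$, the sum equals $\phi\Delta$. These identities extend to repeated roots by continuity.

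Moreover, $\beta$ is linear in $h_0,\ldots,h_{n-1}$, with coefficients polynomial in $\alpha$. Thus $\Delta q$ is a polynomial of degree at most $k+n$ in the Markov parameters. Since $\Delta I\in\Ws_n$ by~\eqref{eq:adj}, claim~\eqref{eq:membership} follows.

Next fix $\alpha$. We find $t>\tau$, $m\ge2n$, and a real polynomial $q(\beta)$ of degree at most $m-2n$ such that
\begin{equation}\label{eq:fiber}
 \|e^{mtA}\|\,|1-\Delta^2q|<1\quad\text{on }\Sigma^\alpha.
\end{equation}
If $\bar a(\alpha)<0$, take $q=0$ and $m$ large. Otherwise put $g=\min_sg_\alpha(s)$, and choose $t>\tau$ with $t\bar a(\alpha)<g$.

Consider the uniform algebra on $\Sigma^\alpha\times\mathbb T$ generated by $\zeta$ and $\zeta\beta$, modulo the closed ideal generated by $\zeta^{2n}\Delta^2$. Suppose a character sends $\zeta$ to $\lambda\ne0$ and $\zeta\beta$ to $\lambda z$. Then $\Delta(\alpha,z)=0$, so $N_z$ vanishes at a root of $D_\alpha$. As in Theorem~\ref{thm:known}, $|\lambda|\le e^{-V_\alpha(z)}\le e^{-g}$.

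The distances $d_m$ from $\zeta^m$ to the ideal therefore satisfy $\lim d_m^{1/m}\le e^{-g}$; this also holds if the quotient is zero. Since $\|e^{mtA}\|^{1/m}\to e^{t\bar a(\alpha)}$, we have $d_m\|e^{mtA}\|<1$ for large $m$. Taking the $m$th Fourier coefficient and the real part gives~\eqref{eq:fiber}.

By compactness, \eqref{eq:fiber} persists, with a bound below one, on all nearby fibers. Choose a finite cover by such neighborhoods, with data $(t_i,m_i,q_i)$, and a subordinate partition of unity $\phi_i(\alpha)$. For large $T$, put $k_i=\lfloor T/(m_it_i)\rfloor$ and write
\[
 (1-\Delta^2q_i)^{k_i}=1-\Delta^2Q_i.
\]
Then $Q_i$ has degree at most $k_im_i-2n$ in $\beta$, and $k_im_i\tau<T$. On the $i$th neighborhood, $\|e^{TA}\|\,|1-\Delta^2Q_i|<1/2$. Hence
\[
 \Big\|e^{TA}-e^{TA}\Delta^2\sum_i\phi_iQ_i\Big\|_\Sigma\le\tfrac12.
\]
Approximate the $\phi_i$ and the second exponential by polynomials. By~\eqref{eq:membership}, the result is a certificate.
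\end{proof}

\begin{corollary}\label{cor:gain}
Suppose each fiber is a segment $\{b\beta^\alpha:b_-\le b\le b_+\}$, where $b_\pm$ may depend on $\alpha$ and $N_{\beta^\alpha}$ is coprime to $D_\alpha$. Then a certificate exists if and only if
\begin{equation}\label{eq:gain}
 |b_++b_-|>(b_+-b_-)\cosh\big(\tau\bar a(\alpha)\big)
\end{equation}
for every $\alpha$ with $\bar a(\alpha)\ge0$.
\end{corollary}
\begin{proof}
The function $V_\alpha$ is infinite off the line $\C\beta^\alpha$. By coprimeness, that line meets each hyperplane $N_z(s)=0$ only at zero. Thus $g_\alpha(s)=V_\alpha(0)$ for every root, and the two conditions of Theorem~\ref{thm:siso} coincide. If $0\in[b_-,b_+]$, then $V_\alpha(0)=0$. Otherwise, the extremal property of Chebyshev polynomials gives $V_\alpha(0)=\arcosh(|b_++b_-|/(b_+-b_-))$, read as infinity when $b_-=b_+$.
\end{proof}

In particular, a compact set of coprime plants with a known numerator has an infinite delay margin, however uncertain its poles are. For general numerator uncertainty, we do not claim that either condition of Theorem~\ref{thm:siso} is exact. Theorem~\ref{thm:main} remains exact there.

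\subsection{The margin of a measured record}
In the setting of Section~\ref{sec:data}, let $\Gamma_\tau$ be the supremum of the real $\gamma$ for which $\Sigma_\tau(\gamma)$ is empty or has a certificate at delay $\tau$.

\begin{corollary}\label{cor:data}
Suppose $\Phi_\tau$ has full row rank for every $\tau\in\Ds_0$. One linear controller stabilizes $\Ps(\gamma)$ if and only if
\begin{equation}\label{eq:min}
 \gamma<\min_{\tau\in\Ds_0}\Gamma_\tau.
\end{equation}
For nonempty $\Sigma_\tau(\gamma)$, the inequality $\gamma<\Gamma_\tau$ holds if and only if
\begin{equation}\label{eq:sos}
\begin{split}
 &\begin{bmatrix}\frac12I&f(A)-W\\(f(A)-W)^\T&\frac12I\end{bmatrix}\\
 &\qquad=S_0(\theta)+\big(\gamma-|Y-\theta^\T\Phi_\tau|^2\big)S_1(\theta)
\end{split}
\end{equation}
for some $m$, $T>m\tau$, real $W\in\Ws_m$, and sum-of-squares matrices $S_0,S_1$. Here $f$ is a Taylor polynomial of $e^{Ts}$ with $\|e^{TA}-f(A)\|_{\Sigma_\tau(\gamma)}\le1/4$.

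For an all-pole model, let $J_\tau(\alpha)$ be the squared residual minimized over $b$, and let $J^0(\alpha)$ be the squared residual at $b=0$. Then
\begin{equation}\label{eq:closed}
 \Gamma_\tau=\min_{\bar a(\alpha)\ge0}
 \Big[J_\tau(\alpha)+\frac{J^0(\alpha)-J_\tau(\alpha)}{\cosh^2(\tau\bar a(\alpha))}\Big].
\end{equation}
\end{corollary}
\begin{proof}
By compactness of $\Ps(\gamma+1)$, both emptiness and a given certificate persist under small changes of $(\tau,\gamma)$. The defining property of $\Gamma_\tau$ also persists when $\gamma$ decreases. It therefore holds exactly for $\gamma<\Gamma_\tau$, and $\Gamma_\tau$ is lower semicontinuous. Theorem~\ref{thm:main} gives~\eqref{eq:min}.

Identity~\eqref{eq:sos} implies $\|e^{TA}-W\|\le3/4$ on the ellipsoid. Conversely, powers of a certificate give one with norm below $1/4$. The left side of~\eqref{eq:sos} is then positive definite on the ellipsoid. By~\cite{Scherer2006}, a symmetric polynomial matrix that is positive definite on $\{q\ge0\}$, with $q$ a strictly concave quadratic, equals $S_0+qS_1$ for sum-of-squares matrices $S_0,S_1$.

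For an all-pole model, let $U$ be the input row of $\Phi_\tau$. The fiber at $\alpha$ is nonempty exactly when $\gamma\ge J_\tau(\alpha)$. Its center $b_c$ and half-width $r$ then satisfy
\[
 b_c^2|U|^2=J^0-J_\tau,\qquad r^2|U|^2=\gamma-J_\tau.
\]
Thus~\eqref{eq:gain} says that $\gamma$ is below the bracket in~\eqref{eq:closed}. This is automatic for an empty fiber. The minimum is attained because $J_\tau$ is coercive.
\end{proof}

For fixed $\gamma$, $m$, $T$, and polynomial degrees, \eqref{eq:sos} is a linear matrix inequality feasibility problem. Unlike the joint test in~\cite{Dinh2026}, it has no variables shared between delays.

\section{Examples}
The numbers below are evaluations of the exact formulas.

\subsection{Gain uncertainty against delay uncertainty}
Consider $be^{-s\tau}/D_\alpha(s)$ with $0<b_-\le b\le b_+$ and $0<\bar\tau$, $\tau\in[0,\bar\tau]$. Let $\alpha$ range over any compact set with $a_*=\max\bar a(\alpha)>0$. By Theorem~\ref{thm:main} and Corollary~\ref{cor:gain}, one linear controller stabilizes this family exactly when
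\[
 b_+/b_-<\coth^2(a_*\bar\tau/2).
\]
For one known pole and a known delay, this is the value given by the classical conformal-mapping method for time-invariant feedback~\cite{KT1985}. Here it bounds every linear controller, and it remains sharp with unknown poles and an unknown delay. In particular, no linear law achieves uniform exponential stability with both margins arbitrarily large. This accounts for the use of nonlinearity in~\cite{Gaudette2014}.

For $a_*=1$, a gain error of $\pm1\%$ gives the delay margin $\arcosh100\approx5.30$. A gain in $[1,2]$ gives $\arcosh3\approx1.76$. By comparison, the time-invariant delay margin of the exactly known plant $1/(s-1)$ is $2$~\cite{Middleton2007}.

\subsection{A record with no information about the delay}
Let $\dot y=ay+bu(t-\tau)$, with true values $a=b=1$ and $\Ds_0=[0,3]$. Use two noiseless experiments, with constant inputs $0$ and $1$, and one test function of unit integral. Choose the initial states so that the weighted output integrals are $1$ and $0$, respectively. For every candidate delay, the squared residual is $(a-1)^2+(b-1)^2$. No delay is ever rejected.

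Formulas~\eqref{eq:min} and~\eqref{eq:closed} give the exact margin
\[
 \min_{a\ge0}\big[(a-1)^2+\cosh^{-2}(3a)\big]\approx9.12\cdot10^{-3}.
\]
Below this budget, one periodic history feedback stabilizes every retained plant at every delay in $[0,3]$. At or above it, no linear controller succeeds, even if it is told that $\tau=3$.

\section{Conclusion}
For compact families of continuous-time plants, stabilizability by linear time-varying feedback is decided by one extremal function at each delay. Not knowing a constant delay adds no further obstruction. The margin of a full-rank record is therefore the smallest of its known-delay margins. The construction needs sufficiently fast sampling and relies on the model at high frequencies. We give no bound on its period, its disturbance gain, or the degree needed in~\eqref{eq:sos}.

\end{document}
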